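# Learning with Finite Memory among Many Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $S$ memory states and no clock reads an unlimited i.i.d. stream, and has to identify the distribution that generates it. Hellman and Cover (1970) solved this problem for two hypotheses. We determine its minimax memory complexity for any number $K$ of hypotheses. When the hypotheses are $\Delta$-separated in the Hellman–Cover distance, with $\Delta\le1$, an error probability $\delta\le1/4$ takes
$$\Theta\Big(\frac K\Delta\log\frac K\delta\Big)$$
states in the worst case, with absolute constants. The upper bound comes from an elimination algorithm whose tests may leave a few hypotheses undecided. The lower bound rests on a perturbation inequality for non-reversible Markov chains.

We then extend the analysis to the estimation of a distribution on $k$ symbols. For $k=2$, the optimal quadratic risk is known to be $\Theta(1/S)$. We prove that it is $\Theta\big((\log S/S)^{2/(k-1)}\big)$ for every fixed $k\ge4$. For $k=3$, we determine it up to a factor $\log S$.

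## 1 Introduction

### 1.1 Motivations

Consider a small device that watches the choices of a stream of users, and has to tell which of $K$ items is the most popular. Observations are plentiful, and storage is the scarce resource. More data do not drive the error to zero, since the device has to forget almost everything it sees.

For two hypotheses, the number of states needed is known exactly. For $K$ hypotheses, the natural approach is a knockout tournament, which stores the current winner, her challenger and the state of a binary test. Its size is quadratic in $K$, whereas storing the answer takes only $K$ states. We ask what the true cost is.

### 1.2 Principle

Our learner eliminates hypotheses. Each observation is an unreliable vote, and many votes are combined into a reliable comparison with a threshold. A comparison is expensive when some hypotheses lie close to its threshold. We therefore let these hypotheses survive both outcomes. A suitable choice of threshold makes both the total cost and the number of duplicates linear in $K$.

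For the lower bound, we show that the sensitivity of a machine to its input is a shared resource. Its transitions have a total sensitivity of $2(S-1)$, and hypotheses that are revealed by different symbols have to divide it among themselves.

### 1.3 Related works

Testing with finite memory has been studied in two settings:

- With a free clock, finitely many states give a vanishing error (Cover, 1969; Koplowitz, 1975).
- Without a clock, the optimal error for two equally likely hypotheses at distance $d$ is $1/(1+e^{(S-1)d/2})$ (Hellman and Cover, 1970).

We work in the second setting, which is surveyed by Berg et al. (2024). Recent work treats deterministic machines (Berg et al., 2020) and adversarial sources (Managoli and Prabhakaran, 2026), in both cases for two hypotheses.

The case $K\ge3$ was taken up by Sagalowicz (1970), Yakowitz (1974), and Chandrasekaran and Lakshmanan (1978). Their optimal or nearly optimal machines concern special families, such as Bernoulli laws. To our knowledge, the order of growth in $K$ for arbitrary families has remained open. Aliakbarpour et al. (2023) study the trade-off between samples and bits in hypothesis selection. They count bits up to constant factors, which does not resolve polynomial factors in the number of states.

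For the estimation of a Bernoulli parameter, the machine of Samaniego (1973) has a quadratic risk $O(1/S)$. Leighton and Rivest (1986) proved that this rate is optimal, and Berg et al. (2021) attained it without randomization. We know of no matching bounds for larger alphabets.

Our proofs borrow several ideas:

- Decision trees with overlapping branches were used by Indyk (2001) for nearest neighbor search in $\ell_\infty$.
- The Markov chain tree theorem was applied to finite memory by Leighton and Rivest (1986).
- The comparison of a non-reversible chain with its symmetrization is classical (see Gaudillière and Landim, 2014).
- Lemma 3 extends the flow argument of Hellman and Cover. Its consequence, Theorem 3, is in the spirit of the early bounds for several hypotheses.
- Reading the least significant digit first is familiar from phase estimation (Kitaev, 1995).

### 1.4 Our contribution

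Section 2 states the problem. Section 3 presents the algorithm Overlapping Elimination, and Theorem 1 bounds its memory for every family. Theorems 2 and 3 give lower bounds, and Corollary 1 deduces the minimax memory complexity. Section 4 turns to estimation, with Theorems 4 and 5. Section 5 compares the results with natural baselines, and Section 6 concludes. The proofs are in Section 7.

## 2 The finite-memory identification problem

Let $\mathcal X$ be a finite alphabet, and let $P_1,\dots,P_K$ be distributions on $\mathcal X$, with $K\ge2$. Logarithms are natural.

**Assumption 1 (full support).** The $P_h$ are distinct, and $P_h(x)>0$ for all $h$ and $x$.

**Definition 1 (distance).** The Hellman–Cover distance, also known as Hilbert's projective metric, is
$$d_{ij}=\max_x\log\frac{P_i(x)}{P_j(x)}-\min_x\log\frac{P_i(x)}{P_j(x)}.$$
The family is *$\Delta$-separated* if $d_{ij}\ge\Delta$ for all $i\ne j$. Its *diameter* is $D=\max_{i,j}d_{ij}$.

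**Definition 2 (machine).** A machine consists of a set $V$ of $S$ states, an initial state, a transition kernel $q(v\mid u,x)$ and a decision function $g:V\to\{1,\dots,K\}$. None of them depends on time.

When the observations are i.i.d. with law $P$, the state is a Markov chain with matrix
$$Q_P(u,v)=\sum_xP(x)\,q(v\mid u,x).$$
Let $\pi_P$ be the Cesàro limit of the law of the state. We write $Q_h$ and $\pi_h$ when $P=P_h$.

**Definition 3 (memory complexity).** The *error* of a machine is $\max_h\pi_h(\{v:g(v)\ne h\})$. We denote by $S^*(K,\Delta,\delta)$ the least $S$ such that every $\Delta$-separated family of $K$ distributions, on any finite alphabet, admits a machine with at most $S$ states and error at most $\delta$.

As in the model of Hellman and Cover, the machine is designed for the given family, and neither observations nor random bits are charged.

## 3 Overlapping Elimination

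### 3.1 Compare subroutine

The subroutine $\operatorname{Compare}(x,x',\tau,w,L)$ compares $f(P)=\log\big(P(x)/P(x')\big)$ with a threshold $\tau$, up to a margin $w>0$.

It has states $1,\dots,L$ and starts in state $1$. In state $i$, the symbol $x$ moves it up with probability $\alpha_i$, and the symbol $x'$ moves it down with probability $\beta_i$. Otherwise it stays. A move to $L+1$ returns *high*, and a move to $0$ returns *low*. We choose $\alpha_i,\beta_i\in(0,1]$ such that
$$\prod_{j\le i}\frac{\beta_j}{\alpha_j}=\begin{cases}e^{i\tau}e^{-Lw}/L&\text{if }1\le i<L,\\ e^{L\tau}&\text{if }i=L.\end{cases}$$

**Lemma 1.** *Compare stops almost surely. If $f(P)\ge\tau+w$, it returns low with probability at most $2e^{-Lw}$. If $f(P)\le\tau-w$, it returns high with probability at most $e^{-Lw}$.*

### 3.2 Algorithm description

Algorithm 1 builds the machine before any observation is made. It is a binary tree of Compare subroutines, in which each exit is wired to the initial state of a child. The set of remaining hypotheses is determined by the position in the tree.

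The thresholds are sought along the sequence
$$a_1=1,\qquad a_{i+1}=a_i+\lceil a_i^{2/3}/4\rceil .$$

> **Algorithm 1: Overlapping Elimination**
>
> **Inputs:** $\Delta$, $\delta$, and a set $A$ of $N$ remaining hypotheses, initially $\{1,\dots,K\}$.
>
> 1. If $A=\{h\}$, enter the absorbing state with decision $h$.
> 2. Let $\mu=\lfloor N/2\rfloor+1$. Choose symbols $x,x'$ such that the values $f(P_h)$, $h\in A$, ranked as $z_1\ge\dots\ge z_N$, satisfy $z_1-z_\mu\ge\Delta/2$.
> 3. Choose $a=a_i<\mu$ and $b=\min(a_{i+1},\mu)$ such that $z_a-z_b\ge\Delta a^{-2/3}/32$.
> 4. Run Compare with $\tau=(z_a+z_b)/2$, $w=\Delta a^{-2/3}/64$ and $L=\lceil w^{-1}\log(2K/\delta)\rceil$.
> 5. On *high*, continue with the hypotheses of ranks $1,\dots,b-1$.
> 6. On *low*, continue with the hypotheses of ranks $a+1,\dots,N$.

The hypotheses ranked strictly between $a$ and $b$ are kept in both branches.

### 3.3 Analysis of the algorithm

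**Theorem 1.** *For every $\Delta$-separated family and every $\delta\in(0,1)$, Overlapping Elimination is well defined and has error at most $\delta$. Its number of states is at most*
$$768\,\frac K\Delta\log\frac{2K}\delta+13K .$$

In this bound, the factor $\log K$ comes from a union bound. To show that it cannot be avoided, we use the following inequality.

**Lemma 2 (sensitivity budget).** *Consider a strongly connected directed multigraph on $S\ge2$ vertices, without loops, with positive rates $c_e$ and stationary law $\pi$. There are numbers $\ell_e\ge0$ with $\sum_e\ell_e=2(S-1)$ that have the following property. For all factors $\gamma_e\ge1$, the stationary law $\pi'$ of the rates $\gamma_ec_e$ satisfies*
$$\pi'(v)\le\pi(v)\exp\Big(\sum_e(\gamma_e-1)\ell_e\Big)\qquad\text{for every vertex }v.$$

Entrywise perturbation bounds, such as that of O'Cinneide (1993), allow each perturbation an effect that is exponential in $S$. Lemma 2 adds that perturbations of disjoint sets of edges share a single budget.

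We apply it to the *popular item family*, defined on $\mathcal X=\{1,\dots,K\}$ by
$$P_h(x)=\frac{\gamma^{\mathbf 1\{x=h\}}}{K-1+\gamma},\qquad\gamma=e^{\Delta/2}.$$
All its pairwise distances equal $\Delta$.

**Theorem 2.** *Every machine with error at most $\delta<1/2$ on the popular item family satisfies*
$$S-1\ge\frac{K\log\big(K(1-\delta)\big)}{2(e^{\Delta/2}-1)}.$$

The next bound holds for every family. It shows that the cost of confidence is paid once per hypothesis.

**Theorem 3.** *Every machine with error at most $\delta<1/2$ on a family of diameter $D$ satisfies*
$$S\ge\frac KD\log\frac{1-\delta}\delta .$$

**Corollary 1.** *For all $K\ge2$, $\Delta\in(0,1]$ and $\delta\in(0,1/4]$,*
$$\frac14\,\frac K\Delta\log\frac K\delta\ \le\ S^*(K,\Delta,\delta)\ \le\ 1100\,\frac K\Delta\log\frac K\delta .$$

**Remark 1.** Let $\delta^*(S)$ be the infimum of the errors of $S$-state machines on a given family. Theorems 1 and 3 give
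$$\frac{\Delta}{768K}\le\liminf_{S\to\infty}\frac{-\log\delta^*(S)}S\le\limsup_{S\to\infty}\frac{-\log\delta^*(S)}S\le\frac DK .$$
Thus the exponent has order $\Delta/K$ for *every* family whose pairwise distances have order $\Delta$. For $K=2$, the right-hand side is the Hellman–Cover exponent.

## 4 Estimating a distribution with finite memory

We now let $P$ be any distribution on $k$ symbols, and let $g$ take its values in $\mathbb R^k$. The minimax risk is
$$\mathcal R_k(S)=\inf_{\text{machines with }S\text{ states}}\ \sup_P\ \sum_v\pi_P(v)\,\|g(v)-P\|_2^2 .$$
In this section $k$ is fixed, and the constants depend only on $k$.

Measuring one coordinate to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ states, whereas storing it takes $\varepsilon^{-1}$. If the $k-1$ free coordinates are measured one after the other, the last measurement takes about $\varepsilon^{-(k-2)}\varepsilon^{-2}=\varepsilon^{-k}$ states.

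Our algorithm, Low Digits First, makes the precise measurements while the memory is almost empty, and keeps only their least significant digits. The leading digits are recovered later by coarse measurements, which need little working space.

It uses the counter of Samaniego (1973), with a random stop. The subroutine $\operatorname{Count}(x,n)$ has states $0,\dots,n$ and starts at $0$. In state $i$, it stops with a small probability $\eta$ and returns $i/n$. Otherwise, it moves up with probability $1-i/n$ if the observation is $x$, and moves down with probability $i/n$ if the observation is not $x$.

> **Algorithm 2: Low Digits First**
>
> **Input:** an integer $J\ge0$.
>
> **Initialization:** $r_j=2^{j-J}$, and $y_0(x)=0$ for $x=1,\dots,k-1$.
>
> For $j=0,\dots,J$, and within each level $j$ for $x=1,\dots,k-1$:
>
> 1. Let $z_j(x)$ be the output of $\operatorname{Count}\big(x,\,96(j+1)/r_j^2\big)$.
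> 2. Let $y_{j+1}(x)$ be the point of $y_j(x)+r_j\mathbb Z$ nearest to $z_j(x)$, the smaller one in case of a tie.
> 3. Replace the stored value for $x$ by $y_{j+1}(x)\bmod r_{j+1}$ if $j<J$, and by $y_{J+1}(x)$ if $j=J$.
>
> **Output:** enter an absorbing state whose decision is $y_{J+1}$, completed so that its $k$ coordinates sum to one.

**Theorem 4.** *For $S$ large enough, Low Digits First with suitable $J$ and $\eta$ gives*
$$\mathcal R_3(S)\le C\,\frac{\log^2S}S,\qquad\mathcal R_k(S)\le C_k\Big(\frac{\log S}S\Big)^{2/(k-1)}\quad\text{for }k\ge4 .$$

**Theorem 5.** *For $k\ge3$ and $S$ large enough,*
$$\mathcal R_k(S)\ge c_k\Big(\frac{\log S}S\Big)^{2/(k-1)},\qquad c_k>0 .$$

**Remark 2.** For a coin, learning takes the square of the number of states needed to store the answer. From four symbols on, the overhead is exactly logarithmic.

## 5 Comparison with baselines

For identification, the baseline machine is the knockout tournament, with one Compare subroutine per pair of hypotheses. The baseline lower bound combines the Hellman–Cover bound for one pair with $S\ge K$.

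For estimation, the baseline machine treats the coordinates one after the other. The baseline lower bound is the error of quantizing the simplex with $S$ points.

The table gives orders of magnitude.

| Quantity | Baseline lower bound | Baseline machine | This paper |
|---|---|---|---|
| $S^*(K,\Delta,\delta)$ | $K+\frac1\Delta\log\frac1\delta$ | $\frac{K^2}\Delta\log\frac K\delta$ | $\frac K\Delta\log\frac K\delta$, tight |
| $\mathcal R_k(S)$, $k\ge4$ | $S^{-2/(k-1)}$ | $S^{-2/k}$ | $(\frac{\log S}S)^{2/(k-1)}$, tight |
| $\mathcal R_3(S)$ | $S^{-1}$ | $S^{-2/3}$ | between $\frac{\log S}S$ and $\frac{\log^2S}S$ |

## 6 Conclusion and future works

We have determined, up to absolute constants, the minimax number of states needed to identify one of $K$ distributions. We have also obtained the optimal rate of finite-memory estimation on every alphabet with at least four symbols.

Three questions remain. For $k=3$, our bounds differ by a factor $\log S$. For an individual family, we locate the error exponent only within a factor $O(D/\Delta)$. Finally, our machines are randomized and may be slow, and we have not studied the price of determinism or of a bound on the number of observations.

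## 7 Proofs

### Proof of Lemma 1

All up and down moves have positive probability, so the subroutine stops almost surely. Let $\rho_i=e^{-if(P)}\prod_{j\le i}\beta_j/\alpha_j$. The gambler's ruin formula gives
$$\mathbb P(\text{high})=\Big(1+\sum_{i=1}^L\rho_i\Big)^{-1}.$$

If $f(P)\ge\tau+w$, then $\rho_i\le e^{-Lw}/L$ for $i<L$, and $\rho_L\le e^{-Lw}$. Hence $\mathbb P(\text{low})\le2e^{-Lw}$.

If $f(P)\le\tau-w$, then $\mathbb P(\text{high})\le1/\rho_L\le e^{-Lw}$. ∎

### Proof of Theorem 1

**Part 1: the choices exist.** Take $i\ne j$ in $A$. Let $x$ maximize $P_i/P_j$, and let $x'$ minimize it. Then $f(P_i)-f(P_j)=d_{ij}$, so $z_1-z_N\ge\Delta$. Since $N+1-\mu\le\mu$,
$$(z_1-z_\mu)+(z_{N+1-\mu}-z_N)\ge\Delta .$$
Exchanging $x$ and $x'$ exchanges the two terms. So step 2 is possible.

Let $u=a_i^{-1/3}/4$, so that $a_{i+1}\ge a_i(1+u)$. On $[0,1/4]$ we have $1-(1+u)^{-1/3}\ge u/4$, by concavity and a check at the endpoints. Therefore
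$$a_i^{-1/3}-a_{i+1}^{-1/3}\ge a_i^{-2/3}/16,\qquad\text{and so}\qquad\sum_ia_i^{-2/3}\le16 .$$
The gaps $z_{a_i}-z_{\min(a_{i+1},\mu)}$, over the $a_i<\mu$, sum to $z_1-z_\mu\ge\Delta/2$. One of them is thus at least $\Delta a_i^{-2/3}/32$. So step 3 is possible.

The two children have $s=b-1$ and $N-a$ hypotheses. With $u=a^{-1/3}/4$, we have
$$1\le a\le s\le N/2,\qquad s\le a(1+u).\tag{1}$$
In particular, both children are nonempty and smaller than $A$.

**Part 2: low probability of error.** Suppose that the true hypothesis is in $A$. It is eliminated only if its rank is at most $a$ and the answer is *low*, or if its rank is at least $b$ and the answer is *high*. In the first case $f\ge\tau+w$, and in the second case $f\le\tau-w$.

By Lemma 1, the conditional probability of elimination is at most $2e^{-Lw}\le\delta/K$. A run makes at most $K-1$ comparisons and is absorbed almost surely. Hence the error is at most $\delta$.

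**Part 3: low memory.** Let $W(A)$ be the sum of $a^{2/3}$ over the internal nodes of the tree built from $A$. Define the increasing function
$$\psi(N)=\exp\Big(\tfrac43\big(1-N^{-1/3}\big)\Big)\in[1,4).$$
We prove by induction that $W(A)\le4N(\psi(N)-1)$. Both sides vanish for $N=1$.

For $N\ge2$, (1) gives $N\ge2s$ and $s\le5a/4$. Hence
$$\log\frac{\psi(N)}{\psi(s)}\ge\tfrac43\big(1-2^{-1/3}\big)s^{-1/3}\ge0.27\,s^{-1/3}\ge u,$$
and so $(1+u)\psi(s)\le\psi(N)$. Since $a^{2/3}=4au$, the induction hypothesis and (1) yield
$$\begin{aligned}W(A)&\le4au+4a(1+u)\big(\psi(s)-1\big)+4(N-a)\big(\psi(N)-1\big)\\&=4a\big((1+u)\psi(s)-1\big)+4(N-a)\big(\psi(N)-1\big)\\&\le4N\big(\psi(N)-1\big).\end{aligned}$$

At the root, $W\le12K$. A node uses at most $a^{2/3}\big(64\Delta^{-1}\log(2K/\delta)+1\big)$ states. Summing over the nodes and adding the $K$ absorbing states gives the bound. ∎

### A reduction used in the lower bounds

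Given a machine, delete the states that cannot be reached from the initial state. Then make it return to the initial state with probability $\zeta>0$ at each step, independently of the input.

The new machine is irreducible under every $P$ with full support. Its stationary law is $\zeta\sum_{t\ge0}(1-\zeta)^t\nu_t$, where $\nu_t$ is the law of the original state at time $t$. This Abel mean tends to $\pi_P$ as $\zeta\to0$.

Each lower bound below involves finitely many distributions. It is either continuous in the error, or derived from a strict inequality on the risk. We may therefore assume that the machine is irreducible. Each $\pi_h$ is then stationary and positive.

### Proof of Lemma 2

An *$r$-tree* is a spanning tree whose edges all point toward $r$. Its weight is the product of the weights of its edges. We use the following classical facts.

- *Markov chain tree theorem* (see Leighton and Rivest, 1986). The stationary probability of $r$ is proportional to the total weight of the $r$-trees.
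- *Directed matrix-tree theorem.* For weights $F_e$, let $(\mathcal L\phi)(u)=\sum_{e:u\to v}F_e(\phi(u)-\phi(v))$. The total weight of the $r$-trees is the determinant of $\mathcal L$ with row and column $r$ deleted.
- *Electrical networks* (see Lyons and Peres, 2016). In a connected undirected network with conductances $\kappa_e$, the effective resistance satisfies $(\phi(a)-\phi(b))^2\le R(a,b)\sum_{e=uv}\kappa_e(\phi(u)-\phi(v))^2$ for every $\phi$. It does not increase when vertices are identified. Foster's theorem states that $\sum_e\kappa_eR(e)=S-1$, where $R(e)$ is the resistance between the ends of $e$.

**Part 1: the scores.** For an edge $e:u\to v$, let $F_e=\pi(u)c_e$. By stationarity, the weighted graph $G=(V,F)$ is a *circulation*: the incoming and outgoing weights agree at each vertex.

Forget the orientations, give each edge the conductance $F_e/2$, and set $\ell_e=F_eR(e)$. Foster's theorem gives $\sum_e\ell_e=2(S-1)$.

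**Part 2: contracting an edge.** Let $H$ be any strongly connected circulation, with weights $F_e$ and resistances $R_H$ defined as above. The uniform law is stationary for the rates $F_e$. Hence the total weight $Z(H)$ of the $r$-trees does not depend on $r$.

Let $H'$ be obtained by identifying two vertices $a\ne b$ and deleting the resulting loops. It is again a strongly connected circulation. We claim that
$$Z(H')/Z(H)\le R_H(a,b).\tag{2}$$

Root $H$ at $b$, and root $H'$ at the merged vertex. Then $Z(H)$ is the minor of $\mathcal L$ without $b$, and $Z(H')$ is its minor without $a$ and $b$. By Cramer's rule, their ratio is $\phi(a)$, where
$$\phi(b)=0,\qquad(\mathcal L\phi)(u)=\mathbf 1\{u=a\}\quad\text{for }u\ne b .$$
Since $H$ is a circulation, $\sum_{e:u\to v}F_e(\phi(u)^2-\phi(v)^2)=0$, where the sum runs over all edges. Therefore
$$\phi(a)=\sum_u\phi(u)(\mathcal L\phi)(u)=\sum_{e:u\to v}\frac{F_e}2\big(\phi(u)-\phi(v)\big)^2\ge\frac{\phi(a)^2}{R_H(a,b)}.$$
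This proves (2).

**Part 3: sets of edges in a random tree.** Let $T_r$ be an $r$-tree drawn with probability proportional to $\prod_{e\in T_r}c_e$. Every vertex other than $r$ has exactly one outgoing edge in $T_r$. So this probability is also proportional to $\prod_{e\in T_r}F_e$. We claim that, for every set of edges $E$,
$$\mathbb P(E\subseteq T_r)\le\prod_{e\in E}\ell_e.\tag{3}$$

If $E$ contains an undirected cycle, the probability is zero. Otherwise, let $G/E$ be obtained by identifying the ends of each edge of $E$ and deleting the loops. The map $T\mapsto T\setminus E$ sends the $r$-trees that contain $E$ injectively to trees of $G/E$ rooted at the image of $r$. Hence
$$\mathbb P(E\subseteq T_r)\le\frac{Z(G/E)}{Z(G)}\prod_{e\in E}F_e .$$

Now contract the edges of $E$ one at a time. Each has distinct ends when its turn comes, because $E$ is a forest. By (2) and the monotonicity of resistances, $Z(G/E)/Z(G)\le\prod_{e\in E}R(e)$. This proves (3).

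**Part 4: conclusion.** Let $M_r=\mathbb E\prod_{e\in T_r}\gamma_e\ge1$. Expanding the product and using (3),
$$M_r=\sum_E\mathbb P(E\subseteq T_r)\prod_{e\in E}(\gamma_e-1)\le\prod_e\big(1+(\gamma_e-1)\ell_e\big)\le\exp\Big(\sum_e(\gamma_e-1)\ell_e\Big).$$
By the tree theorem, $\pi'(r)=\pi(r)M_r/\sum_u\pi(u)M_u\le\pi(r)M_r$. ∎

### Proof of Theorem 2

For each $u\ne v$ and each symbol $x$ with $q(v\mid u,x)>0$, create an edge $u\to v$ with label $x$ and rate $q(v\mid u,x)$. Let $\pi_0$ be the stationary law of these rates.

Multiplying all rates by the same constant does not change a stationary law. Hence $\pi_h$ is the stationary law obtained when the rates of the edges with label $h$ are multiplied by $\gamma$.

Let $\ell(h)$ be the total score of these edges in Lemma 2, and let $A_h=g^{-1}(h)$. Then
$$1-\delta\le\pi_h(A_h)\le\pi_0(A_h)\,e^{(\gamma-1)\ell(h)} .$$
We have $\sum_h\ell(h)=2(S-1)$. Moreover, the $A_h$ are disjoint, so $\prod_h\pi_0(A_h)\le K^{-K}$. Multiplying over $h$ gives
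$$\big(K(1-\delta)\big)^K\le e^{2(\gamma-1)(S-1)},$$
which is the stated bound. ∎

### A counting lemma

For an irreducible machine, define
$$C_h=\Big\{v:\ \sum_{j\ne h}\pi_j(v)<\pi_h(v)\Big\}.$$
These sets are pairwise disjoint. None of them equals $V$, since summing over $v$ would give $K-1<1$.

**Lemma 3.** *Fix $h$, positive weights $(w_j)_{j\ne h}$ and an integer $t\ge0$. Suppose that $w_je^{-td_{jh}}>1$ for all $j\ne h$, and that some nonempty $A\subseteq V$ satisfies $\sum_{j\ne h}w_j\pi_j(A)\le\pi_h(A)$. Then $|C_h|\ge t+1$.*

*Proof.* For $0\le i\le t$, let
$$B_i=\Big\{v:\ \sum_{j\ne h}w_je^{-id_{jh}}\pi_j(v)\le\pi_h(v)\Big\}.$$
The assumptions give $\emptyset\ne B_0\subseteq\dots\subseteq B_t\subseteq C_h\ne V$. It suffices to prove that $B_{i+1}\ne B_i$ for $i<t$.

Write $B=B_i$, $\lambda_j=w_je^{-id_{jh}}$ and $\sigma_j=\max_xP_j(x)/P_h(x)$. Entrywise,
$$e^{-d_{jh}}Q_h\le Q_j/\sigma_j\le Q_h .$$
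Under each hypothesis, the flows out of $B$ and into $B$ are equal. Hence
$$\begin{aligned}\sum_{v\notin B}Q_h(v,B)\sum_{j\ne h}\lambda_je^{-d_{jh}}\pi_j(v)&\le\sum_{j\ne h}\frac{\lambda_j}{\sigma_j}\sum_{v\notin B}\pi_j(v)Q_j(v,B)\\&=\sum_{j\ne h}\frac{\lambda_j}{\sigma_j}\sum_{u\in B}\pi_j(u)Q_j(u,V\setminus B)\\&\le\sum_{u\in B}\pi_h(u)Q_h(u,V\setminus B)\\&=\sum_{v\notin B}Q_h(v,B)\,\pi_h(v).\end{aligned}$$
The third line uses the definition of $B$. By irreducibility, the coefficients $Q_h(v,B)$, $v\notin B$, are not all zero. So some $v\notin B$ belongs to $B_{i+1}$. ∎

### Proof of Theorem 3

Let $A_h=g^{-1}(h)$, which is nonempty, and set
$$o_h=\frac1{1-\delta}\sum_{j\ne h}\pi_j(A_h)>0 .$$
The error bound gives $\sum_ho_h\le K\delta/(1-\delta)$.

Lemma 3 applies with $A=A_h$, $w_j=1/o_h$ and any integer $0\le t<D^{-1}\log(1/o_h)$. Thus $|C_h|\ge D^{-1}\log(1/o_h)$, which also holds trivially when $o_h\ge1$. By disjointness and Jensen's inequality,
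$$S\ge\frac1D\sum_h\log\frac1{o_h}\ge\frac KD\log\frac{1-\delta}\delta .\qquad∎$$

### Proof of Corollary 1

Since $K/\delta\ge8$, we have $\log(2K/\delta)\le\frac43\log(K/\delta)$ and $\Delta^{-1}\log(K/\delta)\ge2$. The upper bound then follows from Theorem 1.

For the lower bound, take the popular item family, for which $D=\Delta$. For $\Delta\le1$, we have $2(e^{\Delta/2}-1)\le1.3\,\Delta$. Adding the bounds of Theorems 2 and 3 gives
$$2.3\,\Delta S\ge K\log\frac{K(1-\delta)^2}\delta\ge0.7\,K\log\frac K\delta .$$
The last step uses $(1-\delta)^2\ge9/16$ and $K/\delta\ge8$. ∎

### Proof of Theorem 4

Let $m=k-1$ and $\varepsilon=r_0=2^{-J}$.

**Part 1: one measurement.** The state of $\operatorname{Count}(x,n)$ evolves like the sum of $n$ bits, initially zero, when each step overwrites a uniformly chosen bit with the indicator that the observation is $x$.

Consider the event that all bits are overwritten before the stop. It is independent of the observations, and its probability tends to one as $\eta\to0$. Given this event, the final state is binomial with parameters $n$ and $P(x)$.

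Say that level $j$ *fails* for $x$ if $|z_j(x)-P(x)|>r_j/8$. By Hoeffding's inequality, its conditional probability of failure is at most $2e^{-3(j+1)}$. Hence, for $\eta$ small enough, each level $j\le J$ fails with probability at most $8^{-j}$, uniformly in $P$.

**Part 2: low risk.** Fix $x$, omit it from the notation, and let $p=P(x)$. Suppose that none of the levels $j,\dots,J$ fails. Then
$$|y_{j+1}-p|\le r_j/2+r_j/8=5r_j/8 .$$
If $j<i\le J$ and $y_i=y_{j+1}$, then
$$|y_i-z_i|\le5r_j/8+r_i/8\le7r_i/16<r_i/2,$$
and so $y_{i+1}=y_i$. By induction, $|y_{J+1}-p|\le r_j$.

The error is therefore at most $\varepsilon$ if no level fails, and at most $2r_j$ if $j$ is the last level that fails. This includes $j=J$, because $y_{J+1}\in[-1/2,3/2]$ and $r_J=1$. Consequently
$$\mathbb E(y_{J+1}-p)^2\le\varepsilon^2+\sum_{j=0}^J8^{-j}\big(2^{j+1}\varepsilon\big)^2\le9\varepsilon^2 .$$
The error on the last coordinate is minus the sum of the other errors. By the Cauchy–Schwarz inequality, the risk is at most $9k^24^{-J}$.

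**Part 3: low memory.** Step 2 depends on $y_j(x)$ only through its stored residue, so the algorithm can be implemented as stated. The return of Count and the update of the stored value form a single transition.

All the $y_j(x)$ lie in $\varepsilon\mathbb Z$. During level $j$, each stored coordinate thus takes at most $2^{j+2}$ values. The counter takes at most $97(j+1)4^{J-j}$ values. Including the absorbing states, the machine has at most
$$2^{(J+2)m}+97\,m\sum_{j=0}^J2^{(j+2)m}(j+1)\,4^{J-j}$$
states. This is $O\big((J+1)^24^J\big)$ for $m=2$, and $O\big((J+1)2^{Jm}\big)$ for $m\ge3$.

Take the largest $J$ for which this count is at most $S$. Then $J\le\log_2S$. By maximality, $4^{-J}=O(\log^2S/S)$ for $m=2$, and $4^{-J}=O\big((\log S/S)^{2/m}\big)$ for $m\ge3$. ∎

### Proof of Theorem 5

**Part 1: a finite family.** Let $m=k-1$ and $0<\varepsilon\le1/(2k^2)$. Let $P_1,\dots,P_K$ be the distributions whose first $m$ coordinates belong to $1/k+\varepsilon\mathbb Z$ and lie within $1/(2k^2)$ of $1/k$.

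Then $K\ge\max\{2,(2k^2\varepsilon)^{-m}\}$, and all their probabilities are at least $1/(2k)$. For $j\ne h$, the distance $\rho_{jh}=\|P_j-P_h\|_2$ satisfies
$$\varepsilon\le\rho_{jh}\le1/k,\qquad d_{jh}\le4k\rho_{jh}.$$

**Part 2: rounding the decisions.** Suppose that a machine has risk less than $\varepsilon^2/32$ under each $P_j$. Let $A_h$ be the set of states whose decision is nearest to $P_h$, with ties broken arbitrarily.

Rounding to the nearest $P_h$ at most doubles the distance to $P_j$. Hence, for every $j$,
$$\sum_{h\ne j}(\rho_{jh}/\varepsilon)^2\,\pi_j(A_h)\le1/8 .$$
In particular, $\pi_h(A_h)\ge7/8$ for all $h$. Summing over $j$ and applying Markov's inequality, at least $K/2$ indices $h$ satisfy
$$\sum_{j\ne h}3(\rho_{jh}/\varepsilon)^2\,\pi_j(A_h)\le3/4\le\pi_h(A_h).$$

**Part 3: counting the states.** For such an $h$, take $w_j=3(\rho_{jh}/\varepsilon)^2$ and $t=\lfloor\frac12\log\frac1{k\varepsilon}\rfloor$. Then $\log(w_je^{-td_{jh}})\ge\chi(\rho_{jh})$, where
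$$\chi(\rho)=\log3+2\log(\rho/\varepsilon)-4kt\rho .$$
This function is concave, and
$$\chi(1/k)\ge\log3,\qquad\chi(\varepsilon)\ge\log3-2k\varepsilon\log\tfrac1{k\varepsilon}\ge\log3-2/e>0 .$$
So $\chi$ is positive on $[\varepsilon,1/k]$, and Lemma 3 gives $|C_h|\ge t+1$. Since the $C_h$ are disjoint,
$$S\ge\tfrac14\,(2k^2\varepsilon)^{-m}\log\frac1{k\varepsilon}.$$

Now choose $\varepsilon=c(\log S/S)^{1/m}$, where $c>0$ satisfies $(2k^2c)^{-m}>8m$. For $S$ large enough, we have $\varepsilon\le1/(2k^2)$ and $\log\frac1{k\varepsilon}\ge\frac{\log S}{2m}$. The right-hand side then exceeds $S$, which is a contradiction. Hence $\mathcal R_k(S)\ge\varepsilon^2/32$. ∎
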